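# A Jump-Rate Threshold for Reconstructing Random Disturbance Jumps with Fewer Sensors than Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended state observers reconstruct at most as many disturbances as there are sensors. This paper determines what replaces that limit when the disturbances are piecewise constant and their jumps are to be recovered. The plant is a known discrete-time linear system with noise-free measurements. Each of its $q$ disturbance channels jumps independently at each step, by an amount that has a density.

We prove a min–max formula for the rate at which the measurements lose dimensions of the jump sequence. Up to any prescribed error, this rate is determined by subspaces spanned by patterns with a bounded number of jumps. The bound is independent of the plant and of its order. The formula yields a necessary and sufficient condition for a sequence of plants to have vanishing reconstruction loss below given jump probabilities.

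For one sensor, the consequence is an all-or-nothing law. Consider any plant for which every nonzero finite jump pattern invisible at the output contains sufficiently many jumps. If the expected number of jumps per step is below one by a fixed margin, all but an arbitrarily small fraction of the increments are recovered exactly, with a delay linear in the plant order. If it exceeds one by a fixed margin, every observer misses almost all jumps. With $p$ sensors the threshold is $p$, under a corresponding rank condition. No genericity, stability, relative degree or minimum-phase assumption is used.

## 1. Introduction

Unknown input observers (UIOs) and extended state observers (ESOs) recover disturbances from a plant model and its measurements. Their existence conditions involve the invariant zeros of the disturbance-to-measurement path [2, 3]. Chen, Gao and Lin [1] obtained exact delayed reconstruction with a model-based ESO for square plants that have a vector relative degree and no invariant zeros. They set aside under-measured plants, which have more disturbance channels than sensors, since arbitrary disturbances cannot be separated there.

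The input of the augmented model in [1] is the increment $\Delta f$. For the step disturbances in most of their simulations, this input is usually zero. This suggests counting jumps per step instead of channels. How many jumps per step can a *given* plant transmit to its sensors?

Earlier results answer parts of this question. Poe, Mallada and Vidal [4] characterize invertibility when the number of active inputs is bounded at every step. Wu and Verdú [5] show that one measurement per nonzero entry is asymptotically enough when the measurement matrix can be chosen. A plant cannot be chosen in this way, and its measurement matrix is a fixed block Toeplitz matrix.

The analogous question in coding theory is which codes attain the capacity of the erasure channel. Good time-invariant convolutional codes exist by random or generic choice [6, 7]. Large minimum distance gives a sharp decoding threshold but does not locate it [8]. Symmetry locates the threshold for doubly transitive codes [9] and for certain cyclic codes [10]. In general, a plant has only the time shift as a symmetry. Table 1 summarizes the comparison.

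**Table 1.** Reconstruction results and the systems they cover.

| Result | System | Unknown signal | Condition |
|---|---|---|---|
| UIO, model-based ESO [1–3] | Given left-invertible plant | Arbitrary | Restrictions on zeros |
| Sparse inversion [4] | Given plant | Sparse at every step | Rank tests on all support sequences |
| Analog compression [5] | Chosen matrix | Randomly sparse | Density below measurement rate |
| Symmetric codes [9, 10] | Code with additional symmetries | Random erasures | Rate below capacity |
| This paper | Any time-invariant plant | Random jumps | No overloaded sparse subspace |

The contributions are as follows.

**1) A min–max formula for every plant.** Theorem 1 determines the rate of lost dimensions, within any $\delta>0$, from subspaces spanned by patterns with at most $D(q,\delta)$ jumps. The proof does not give a numerical value of $D$.

**2) A reconstructability condition.** Theorem 2 characterizes the sequences of plants, with $q$ fixed, whose loss vanishes at all jump probabilities strictly below a given vector.

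**3) An all-or-nothing threshold.** Theorem 3 locates the threshold at $p$ jumps per step when the plant has maximal rank on sparse subspaces. For one sensor, this hypothesis says only that there is no invisible pattern with few jumps.

**4) A consequence for convolutional codes.** Theorem 1 holds over every field. It implies that *every* sequence of time-invariant convolutional codes with $q$ output symbols per step, rate $1-1/q$ and free distance tending to infinity attains erasure capacity under symbol-wise decoding. We know of no earlier result of this kind, even for binary codes of rate $1/2$.

Section 2 formulates the problem and Section 3 gives the observer. Section 4 proves the main results. Section 5 contains examples and Section 6 concludes.

*Notation:* A *site* $j=(k,i)$ consists of a time $k\in\mathbb Z$ and a channel $i\in\{1,\dots,q\}$. Sites are ordered lexicographically. A set $B$ of times also denotes the corresponding set of sites, but $|B|$ counts times. For subspaces,
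$$\operatorname{def}(X,Y)=\dim X-\dim(X\cap Y),\qquad \operatorname{dist}(X,Y)=\operatorname{def}(X,Y)+\operatorname{def}(Y,X).$$
Both functions satisfy the triangle inequality, and $\operatorname{def}(X,Y\cap Y')\le\operatorname{def}(X,Y)+\operatorname{def}(X,Y')$. We write $t_+=\max(t,0)$.

## 2. Problem Formulation and Preliminaries

Consider
$$x(k+1)=A_0x(k)+B_0u(k)+E_0f(k),\qquad y(k)=C_0x(k),\tag{1}$$
with $x\in\mathbb R^n$, $f\in\mathbb R^q$ and $y\in\mathbb R^p$. The matrices are known, and $x(0)$ and $f(0)$ are arbitrary constants. The response to the known input $u$ can be subtracted, so we take $u=0$. Put
$$w(k)=f(k+1)-f(k),\qquad G(z)=C_0(zI-A_0)^{-1}E_0 .$$

**Assumption 1.** The variables $w_i(k)$ are independent, and their laws do not depend on $k$. The variable $w_i(k)$ is nonzero with probability $\pi_i$. Given that it is nonzero, it has a density.

Thus $|\pi|=\sum_i\pi_i$ is the expected number of jumps per step. An observer with delay $d$ computes $\hat w(k)$ measurably from $y(0),\dots,y(k+d)$. Its *loss* is
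$$\limsup_{k\to\infty}\ \sum_{i=1}^q\mathbb P\big(\hat w_i(k)\ne w_i(k)\big).$$
Let $\mathcal L(\pi)$ be the infimum of the loss over all observers and delays. The observer $\hat w=0$ has loss $|\pi|$.

### 2.1 Patterns and their dimension rate

Let $K$ be a field; for system (1), $K=\mathbb R$. A *pattern* is a finitely supported function $c$ from sites to $K$, identified with $\sum_kc(k)z^{-k}\in K[z,z^{-1}]^q$. Let $K^J$ be the space of patterns supported in $J$. For a space $X$ of patterns, write $X(J)=X\cap K^J$. Write $X|_B$ for its coordinate projection onto $K^B$.

We identify a $K(z)$-subspace $V\subset K(z)^q$ with the space of patterns it contains. Its dimension $\dim V$ is taken over $K(z)$. It is called **$D$-sparse** if it is spanned over $K(z)$ by patterns with at most $D$ nonzero entries each. These entries may be arbitrarily far apart in time.

The elements of $\mathcal C=\ker G$ are the **blind patterns**. Adding one to $w$ does not change $y$. Let $d(G)$ be the least number of nonzero entries in a nonzero blind pattern, with $d(G)=\infty$ if there is none. A site $j$ is **spanned** by a set $J$ if some $c\in\mathcal C(J\cup\{j\})$ has $c_j\ne0$. This property is increasing in $J$ and does not depend on whether $j\in J$. For $j\notin J$,
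$$\dim\big(\mathcal C(J\cup\{j\})/\mathcal C(J)\big)=\mathbf 1\{j\text{ is spanned by }J\}.\tag{2}$$

Give the sites independent uniform labels $U_j\in[0,1]$. Realize the set of jumps as $J=\{j:U_j<\pi_j\}$, where $\pi_{(k,i)}=\pi_i$. We consider random spaces obtained from such spaces $K^J$ and from $K(z)$-subspaces by sums, intersections and Laurent polynomial maps. These spaces are stationary in time.

For such a space $X$, let $\operatorname{lead}X$ be the set of last nonzero sites of its nonzero elements. Its *dimension rate* is
$$\overline{\dim}\,X=\sum_i\mathbb P\big((0,i)\in\operatorname{lead}X\big).$$
This is a random version of the usual mean rank; compare [11]. The **load** of $V$ is
$$\nu_V(\pi)=\overline{\dim}\,V(J).$$
In particular, $\nu_{\mathcal C}(\pi)$ is the number of dimensions lost per step.

**Lemma 1.**

(i) For every finite set $Q$ of times,
$$\mathbb E\dim X(Q)\le|Q|\,\overline{\dim}\,X\le\mathbb E\dim X|_Q .$$
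Moreover, $T^{-1}\mathbb E\dim X([1,T])\to\overline{\dim}\,X$.

(ii) For a Laurent polynomial matrix $H$,
$$\overline{\dim}\,X=\overline{\dim}(X\cap\ker H)+\overline{\dim}\,HX .$$
Also $\overline{\dim}(X+Y)+\overline{\dim}(X\cap Y)=\overline{\dim}\,X+\overline{\dim}\,Y$.

(iii) We have $\overline{\dim}\,V=\dim V$ and $\overline{\dim}\,K^J=|\pi|$. The load $\nu_V$ is nondecreasing, is 1-Lipschitz for the $\ell^1$ norm, and is at most $\min(|\pi|,\dim V)$.

**Proof.** A finite-dimensional space has as many leading sites as dimensions, and
$$\operatorname{lead}X(Q)\subset Q\cap\operatorname{lead}X\subset\operatorname{lead}(X|_Q).$$
This gives the inequalities in (i). Each leading site has a finitely supported witness. So the probability that a site leads $X$ but not $X([1,T])$ tends to zero with its distance from the endpoints. This gives the limit.

For (ii), apply rank–nullity to $H$ on $X([1,T])$. The image lies in $(HX)([-c,T+c])$ for a constant $c$. Conversely, each leading site of $HX$ has a finitely supported preimage as a witness. Hence the expected dimension of the image is $T\,\overline{\dim}\,HX+o(T)$. The second identity is the first one applied to the addition map on $X\oplus Y$.

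The patterns in $V$ form a free $K[z,z^{-1}]$-module of rank $\dim V$, so (ii) gives $\overline{\dim}\,V=\dim V$. Next, $\operatorname{lead}K^J=J$. Finally, adding one site to $J$ adds at most one dimension to $V(J)$. ∎

We write $\overline{\operatorname{def}}$ for $\operatorname{def}$ computed with dimension rates. By (ii), it obeys the same inequalities.

### 2.2 Two known inequalities

The first is the logarithmic Sobolev inequality of Gross [12], transported to the cube by the Gaussian distribution function. For Lipschitz $g$ on $[0,1]^k$ with the uniform measure,
$$\mathbb E\Big[g^2\log\frac{g^2}{\mathbb Eg^2}\Big]\le\frac12\,\mathbb E|\nabla g|^2.\tag{3}$$

The second concerns *filtrations*, that is, increasing families $F=(F_s)_{0\le s<\rho}$ of subspaces of $K^b$. We set $F_\rho=K^b$ and ignore null sets of $s$. Any two filtrations have a common adapted basis. If its vectors enter $F$ at times $t_a$ and $F'$ at times $t_a'$, put $d_2(F,F')^2=\sum_a(t_a-t_a')^2$. Then
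$$d_2(F,F')\le\sum_a|t_a-t_a'|=\int_0^\rho\operatorname{dist}(F_s,F_s')\,ds\le\sqrt b\;d_2(F,F').\tag{4}$$

The real-indexed filtrations of $K^b$ form a CAT(0) space under $d_2$. This space is the product of a line and the Euclidean cone over the spherical building of $K^b$ [13, II.3.14 and II.10A.4]. In a CAT(0) space, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. By Enflo's theorem [14], every map $\Phi$ from $\{0,1\}^k$ to such a space therefore satisfies
$$\sum_{\text{antipodal pairs }\{a,a'\}}d_2(\Phi(a),\Phi(a'))^2\le\sum_{\text{edges }\{a,a'\}}d_2(\Phi(a),\Phi(a'))^2.\tag{5}$$

## 3. Model-Based Observer Design

Let $z$ act as the forward shift, and put $N(z)=C_0\operatorname{adj}(zI-A_0)E_0$. For every initial state,
$$r:=(z-1)\det(zI-A_0)\,y=N(z)w .$$
Any $T$ consecutive values of $r$ give a linear system $\mathbf r=N_T\mathbf w$, where $\mathbf w$ contains $T+n-1$ consecutive increments. The observer computes
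$$\hat{\mathbf w}\in\arg\min\{\,|\operatorname{supp}\mathbf v|:N_T\mathbf v=\mathbf r\,\}.\tag{6}$$
It reports the increment at one fixed position in this sliding window. Its delay is at most $T+n$. It uses neither the jump locations nor the amplitude densities.

Let $h_i(\pi)$ be the probability that $(0,i)$ is spanned by $J$. Below, a scalar added to $\pi$ is added to each entry.

**Lemma 2.** Under Assumption 1,
$$\mathcal L(\pi)\ge\sum_i\pi_ih_i(\pi)\ge\nu_{\mathcal C}(\pi).\tag{7}$$
If $e>0$ and $\pi_i+2e\le1$ for all $i$, then observer (6), with a suitable reporting position, has loss at most
$$e^{-2}\big(\nu_{\mathcal C}(\pi+2e)+2np/T\big).\tag{8}$$

**Proof.** Condition on $J$. Suppose that $c\in\mathcal C(J)$ is supported at nonnegative times and that $c_j\ne0$. The output depends only on $w$ modulo $\mathbb Rc$. Given this class, $w_j$ has a density, so $\hat w_j\ne w_j$ almost surely. For $j=(k,i)$, the probability that such a $c$ exists tends to $\pi_ih_i$ as $k\to\infty$. Every leading site of $\mathcal C(J)$ belongs to $J$ and is spanned by $J$. This proves (7).

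For (8), restrict $J$ to the window and identify sites with columns of $N_T$. Almost surely, $\mathbf r$ lies in none of the finitely many proper subspaces of $\operatorname{span}J$ of the form $\operatorname{span}J\cap\operatorname{span}J'$. So the support of any solution spans a space containing $\operatorname{span}J$. The support of a sparsest solution is therefore a basis of $\operatorname{span}J$.

It follows that $\hat{\mathbf w}-\mathbf w$ is a kernel vector supported on columns lying in $\operatorname{span}J$. Suppose it is nonzero at $j$. Then either $j\in\operatorname{span}(J\setminus\{j\})$, or $j\in J$ and some other column $j'\in\operatorname{span}J$ lies outside $\operatorname{span}(J\setminus\{j\})$. In the second case, exchange gives $j\in\operatorname{span}((J\setminus\{j\})\cup\{j'\})$. The column $j'$ can be selected as a function of $J$ and $j$.

Let $J^1$ and $J^2$ be the sets for $\pi+e$ and $\pi+2e$. Given $J$, the site $j'$ belongs to $J^1$ with probability at least $e$. Hence
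$$e\,\mathbb P(\hat w_j\ne w_j)\le\mathbb P\big(j\in\operatorname{span}(J^1\setminus\{j\})\big).$$
The event on the right is independent of $U_j$. If it occurs and $j\in J^2\setminus J^1$, then adding $j$ raises the nullity by one. Consequently,
$$e^2\sum_j\mathbb P(\hat w_j\ne w_j)\le\mathbb E\dim(\ker N_T\cap\mathbb R^{J^2}).$$
A vector in $\ker N_T$ is a blind pattern once it satisfies at most $2np$ further equations at the ends of the window. By Lemma 1(i), the right side is at most $(T+n-1)\nu_{\mathcal C}(\pi+2e)+2np$. Choosing the best of the $T+n-1$ positions gives (8). ∎

**Remark 1.** Measurement noise bounded by $\sigma$ perturbs $\mathbf r$ by at most $c\sigma$. In that case, select a smallest support whose span is within $c\sigma$ of the data, and apply least squares. With probability tending to one as $\sigma\to0$, every column span not containing the exact $\mathbf r$ is more than $2c\sigma$ away from it. The selected support is then again a basis of $\operatorname{span}J$. Thus (8), up to $o(1)$, also bounds the rate of errors larger than $c'\sigma$. The constants depend on the plant and on $T$.

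## 4. Analysis of Disturbance Reconstruction

It remains to determine $\nu_{\mathcal C}$. For a finite set $B$ of times, define the *local ambiguity space*
$$\mathcal A_B(J)=\mathcal C(J\cup B)|_B .$$
It consists of the patterns on $B$ that jumps at the sites of $J\setminus B$ can conceal. Directly from the definition,
$$\mathcal C(J)|_B\subset\mathcal A_B(J)\subset\mathcal C+K^J.\tag{9}$$
We first choose $B$ so that this space is nearly deterministic. We then approximate it by a sparse time-invariant subspace.

To obtain bounds independent of the plant, we argue with sequences. Fix $q$, fields $K_m$, subspaces $\mathcal C_m\subset K_m(z)^q$ and vectors $\pi^{(m)}\in[0,1]^q$. Fix a nonprincipal ultrafilter on the indices $m$. "Almost all $m$" and limits in $m$ refer to this ultrafilter. We usually omit $m$ from the notation.

Let $\mathbb K$ be the ultraproduct of the fields and $\Gamma$ the ultrapower of $\mathbb Z$. A finite subset of $\Gamma$ represents a sequence of sets of times of bounded cardinality. The group $\Gamma$ is ordered and abelian, so each finitely generated subgroup is isomorphic to some $\mathbb Z^d$. A *cube* in such a subgroup is a set $\{0,\dots,L-1\}^d$.

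An element of the group ring $\mathbb K[\Gamma]$ represents a sequence of Laurent polynomials with boundedly many terms. This ring is a domain; let $\mathbb K(\Gamma)$ be its fraction field. A subspace $V\subset\mathbb K(\Gamma)^q$ has a generator matrix $P$ and a check matrix $H$ over $\mathbb K[\Gamma]$. The identity $HP=0$ and the vanishing or nonvanishing of each minor pass to almost all $m$. Thus $V$ represents subspaces $V_m$ of the same dimension that are $D$-sparse for one fixed $D$. This correspondence respects intersections.

### 4.1 Concentration of the local ambiguity space

**Lemma 3.** Let $0<\rho<1$ and $\beta>0$, and suppose that all $\pi_i^{(m)}\le1-\rho$. Put $J_s=\{j:U_j<\pi_j+s\}$. There is a cube $B$ in a finitely generated subgroup of $\Gamma$ with the following property. For almost all $m$, there are $s\in[0,\rho]$ and a deterministic subspace $\mathcal A^\circ\subset K^B$ such that
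$$\mathbb E\operatorname{dist}(\mathcal A_B(J_s),\mathcal A^\circ)\le\beta|B|.$$

**Proof.** Site $j$ enters $J_s$ at level $s_j=U_j-\pi_j$, which has density one on $[0,\rho]$. Let $B$ be finite and $j\notin B$. Define
$$\theta_j^+\le\theta_j\le\theta_j^-$$
as the Lebesgue measures of the sets of $s\in[0,\rho]$ for which $j$ is not spanned by $J_s\cup B$, by $J_s$ and by $J_s\setminus B$, respectively. These thresholds do not depend on $U_j$. They are 1-Lipschitz in the supremum norm of the labels. Put $\lambda_j=\theta_j^--\theta_j^+$.

We have $\mathcal A_B(J)\cong\mathcal C(J\cup B)/\mathcal C(J\setminus B)$. So (2) gives, apart from the two endpoints,
$$\dim\mathcal A_B(J_s\cup\{j\})-\dim\mathcal A_B(J_s\setminus\{j\})=\mathbf 1\{\theta_j^+<s<\theta_j^-\}.\tag{10}$$
Thus the entry of $j$ raises the dimension with probability $\mathbb E\lambda_j$. The total increase is at most $q|B|$, so
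$$\sum_{j\notin B}\mathbb E\lambda_j\le q|B|.\tag{11}$$
Fix a small $\gamma>0$. We choose $B$ to make the corresponding sum of squares small.

*Step 1: a supermodular function.* For a finite set $X$ of sites, define
$$\Theta(X)=\int_0^\rho\mathbb E\left[\dim\frac{\mathcal C(J_s\cup X)}{\mathcal C(J_s)}-\dim\frac{\mathcal C(J_s)}{\mathcal C(J_s\setminus X)}\right]ds .$$
This function is invariant under time shifts. By (2), its increment on adding $j\notin X$ is
$$\int_0^\rho\Big[\mathbb P(j\notin J_s,\ j\text{ spanned by }J_s\cup X)-\mathbb P(j\in J_s,\ j\text{ spanned by }J_s\setminus X)\Big]ds .$$
The increment lies in $[-1,1]$ and is nondecreasing in $X$.

We claim that, for $X$ disjoint from $B$,
$$\Theta(B\cup X)-\Theta(B)-\Theta(X)\ge\gamma\sum_{j\in X}\mathbb E(\lambda_j-2\gamma)_+.\tag{12}$$
For any ordering of $X$, let $X_{<j}$ be the set of predecessors of $j$. The first term in $\Theta$ contributes to the left side the integrated expectation of
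$$\sum_{j\in X\setminus J_s}\Big[\mathbf 1\{j\text{ spanned by }J_s\cup B\cup X_{<j}\}-\mathbf 1\{j\text{ spanned by }J_s\cup X_{<j}\}\Big].$$
Every summand is nonnegative. Order $X$ by increasing $s_j$. The summand equals one if $s<s_j<s+\gamma$ and $\theta_j^+<s<\theta_j-\gamma$. Since $s_j$ is independent of the thresholds, site $j$ contributes at least $\gamma\,\mathbb E(\theta_j-\theta_j^+-\gamma)_+$.

The second term contributes the integrated expectation of
$$\sum_{j\in X\cap J_s}\Big[\mathbf 1\{j\text{ spanned by }J_s\setminus X_{<j}\}-\mathbf 1\{j\text{ spanned by }J_s\setminus(B\cup X_{<j})\}\Big].$$
Here order $X$ by decreasing $s_j$. The summand is nonnegative, and equals one if $s-\gamma<s_j<s$ and $\theta_j+\gamma<s<\theta_j^-$. So site $j$ contributes at least $\gamma\,\mathbb E(\theta_j^--\theta_j-\gamma)_+$. Adding the two contributions proves (12).

*Step 2: choice of $B$.* In this step, $\Theta$ denotes its limit in $m$. Let
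$$\Theta^*=\sup\{\Theta(S)/|S|:S\subset\Gamma\text{ finite and nonempty}\}.$$
Choose $S$ with $\Theta(S)/|S|>\Theta^*-\gamma^2/2$. Let $B$ be a large cube in a finitely generated subgroup containing $S$.

Expand $\Theta(B)$ and $\Theta(S)$ as sums of increments in the order of the sites. Suppose $k+S-S\subset B$. By monotonicity and shift invariance, the increment at $(k,i)$ in $B$ is at least the increment at $(t,i)$ in $S$, for every $t\in S$. Averaging over $t$ shows that time $k$ contributes at least $\Theta(S)/|S|$. The fraction of such times tends to one as the cube grows. We can therefore fix $B$ with
$$\Theta(B)\ge(\Theta^*-\gamma^2)|B|.\tag{13}$$

We next show that every finite set $\mathcal N$ of sites over $\Gamma\setminus B$ satisfies
$$I:=\lim_m\sum_{j\in\mathcal N}\mathbb E(\lambda_j-2\gamma)_+\le2\gamma|B|.\tag{14}$$
Enlarge the subgroup to include the times of $\mathcal N$. Translates of $B$ tile the larger group, one coset at a time. Let $X$ be the union of the tiles inside a large cube of that group. For a fraction $1-o(1)$ of these tiles $B+t$, we have $\mathcal N+t\subset X$.

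Add the tiles in a uniformly random order, and apply (12) to each tile and the union of its predecessors. Any other given tile precedes it with probability $1/2$. Dividing by the number of tiles gives
$$\Theta^*|B|\ge\Theta(B)+(1-o(1))\,\gamma I/2 .$$
Together with (13), this proves (14).

*Step 3: sites with small influence.* Let $\lambda\ge0$ be 2-Lipschitz on a finite-dimensional unit cube. Suppose that $0<\mu:=\mathbb E\lambda\le\tau$, where $\tau=\gamma\exp(-2/\gamma^2)$. Put $g=(\lambda-\gamma)_+$ and $a=\mathbb P(g>0)$, so that $a\le\mu/\gamma$. Jensen's inequality and (3) give
$$\mathbb Eg^2\,\log(1/a)\le2a$$
when $a>0$. Since $\log(1/a)\ge2/\gamma^2$, we obtain $\mathbb Eg^2\le\gamma\mu$. As $\lambda^2\le2\gamma\lambda+g^2$,
$$\mathbb E\lambda^2\le3\gamma\,\mathbb E\lambda.\tag{15}$$
This applies to $\lambda_j$ whenever $\mathbb E\lambda_j<\tau$. Indeed, replacing $\mathcal C$ by $\mathcal C([-T,T])$ gives 2-Lipschitz functions of finitely many labels that converge boundedly to $\lambda_j$.

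By (11), at most $q|B|/\tau$ sites have $\mathbb E\lambda_j\ge\tau$. This bound is independent of $m$, so these sites define a finite set $\mathcal N$ over $\Gamma$. For them, use $\lambda_j^2\le2\gamma\lambda_j+(\lambda_j-2\gamma)_+$. Combining (11), (14) and (15) gives, for almost all $m$,
$$\sum_{j\notin B}\mathbb E\lambda_j^2\le(3q+3)\gamma|B|.\tag{16}$$

*Step 4: concentration.* Fix such an $m$, and consider the filtration $F(U)=(\mathcal A_B(J_s))_{0\le s<\rho}$. It does not depend on the labels in $B$. By (4) and (10), changing any other single label $U_j$ moves it by at most $\lambda_j$ in $d_2$.

Let $U'$ be an independent copy of $U$. Enumerate the sites. Let $U^{[k]}$ use $U'$ at the first $k$ sites and $U$ elsewhere. Apply (5) to the $2^k$ choices between the two labels at these sites, and take expectations. This gives
$$\mathbb E\,d_2(F(U),F(U^{[k]}))^2\le\sum_{j\notin B}\mathbb E\lambda_j^2 .$$
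The truncations in Step 3 show that $F$ is a bounded pointwise limit of functions of finitely many labels. Hence $d_2(F(U^{[k]}),F(U'))\to0$ in mean square, and the same bound holds with $U'$ in place of $U^{[k]}$. By (4) and (16),
$$\int_0^\rho\mathbb E\operatorname{dist}\big(F_s(U),F_s(U')\big)\,ds\le\sqrt{q(3q+3)\gamma}\;|B| .$$
Choose $\gamma$ at the outset so that the right side is below $\beta\rho|B|$. By Fubini's theorem, $\mathcal A^\circ=F_s(U')$ works for some $s$ and some value of $U'$. ∎

**Remark 2.** The treatment of small influences follows the approach to sharp thresholds in [15]. Random orderings of this kind appear in the entropy theory of amenable groups [16]. Step 2 takes the place of the double transitivity used in [9].

### 4.2 Approximation by a sparse subspace

**Lemma 4.** For every $0<\alpha<1$ there is a subspace $V\subset\mathbb K(\Gamma)^q$ such that, for almost all $m$,
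$$\overline{\operatorname{def}}(\mathcal C(J),V)\le5\alpha,\qquad\overline{\operatorname{def}}(V,\mathcal C+K^J)\le5\alpha.\tag{17}$$

**Proof.** Put $\rho=\alpha/q$, $M_0=2^{\lceil q/\alpha\rceil}$ and $\beta=\alpha/M_0$. Apply Lemma 3 to the probabilities $(1-\rho)\pi$. It gives a cube $B$ of side $L$ in a group $\Lambda\cong\mathbb Z^d$, levels $s$, and a subspace $\mathcal A^\circ\subset\mathbb K^B$.

The sets $J_s$ and $J$ differ in at most $q\rho=\alpha$ sites per step on average. It therefore suffices to prove (17) for $J_s$ with the bound $4\alpha$.

*Step 1: periodic subspaces.* Let $\mathbb F=\mathbb K(\Lambda)$ and $\mathbb F_0=\mathbb K(L\Lambda)$. The monomials indexed by $B$ form a basis of $\mathbb F$ over $\mathbb F_0$. For an $\mathbb F_0$-subspace $Z\subset\mathbb F^q$ and growing cubes $Q\subset\Lambda$,
$$\frac{\dim_{\mathbb K}Z(Q)}{|Q|}\longrightarrow\frac{\dim_{\mathbb F_0}Z}{|B|}.\tag{18}$$
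For the lower bound, take a basis of finitely supported vectors and count their $L\Lambda$-translates inside $Q$. For the upper bound, apply the lower bound to a complement of $Z$.

Let $W_t$ be the $\mathbb F_0$-span of the translate of $\mathcal A^\circ$ by $t$. It depends only on $t\in\Lambda/L\Lambda$. Take independent uniform elements $t_1,t_2,\dots$ of this finite group, and put
$$Z_M=W_{t_1}\cap\dots\cap W_{t_M}.$$
The numbers $\mathbb E\dim Z_M/|B|$ are nonincreasing and lie in $[0,q]$. So some power of two $M\le M_0$ satisfies $\mathbb E\dim Z_M-\mathbb E\dim Z_{2M}\le\alpha|B|$. Put $Z=Z_M$. An independent copy $Z'$ then satisfies $\mathbb E\operatorname{dist}(Z,Z')\le2\alpha|B|$.

*Step 2: an invariant subspace.* We use the uniqueness argument familiar from Harder–Narasimhan filtrations [17]. On $\mathbb F_0$-subspaces, consider
$$\Psi(X)=\mathbb E\operatorname{dist}(X,Z)=\mathbb E\big[2\dim(X+Z)-\dim X-\dim Z\big].$$
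This function takes finitely many values, and its minimum is at most $2\alpha|B|$. The dimension formula gives
$$\Psi(X+Y)+\Psi(X\cap Y)\le\Psi(X)+\Psi(Y).$$
Thus the sum of two minimizers is a minimizer, and there is a unique largest minimizer $V$. The law of $Z$ is invariant under translation by $\Lambda$, so $V$ is invariant too. Hence $V$ is an $\mathbb F$-subspace, and
$$\mathbb E\operatorname{dist}(V,Z)\le2\alpha|B|.\tag{19}$$
We also write $V$ for its span over $\mathbb K(\Gamma)$.

*Step 3: return to the sequence.* Take a large cube $Q\subset\Lambda$. The finitely many dimensions and inclusions involving $W_t(Q)$, $Z(Q)$ and $V(Q)$ pass to almost all $m$. We use the same symbols for their representatives. Below, $o(1)$ refers to the growth of $Q$ and is independent of $m$.

Let $\mathcal W_t$ be the direct sum of the spaces $\mathcal A_{B'}(J_s)$ over the tiles $B'=B+t+Lu$, $u\in\Lambda$, that lie inside $Q$. By Lemma 3, stationarity and (18),
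$$\mathbb E\operatorname{dist}(\mathcal W_t,W_t(Q))\le(\beta+o(1))|Q|.$$
Put $Y=\mathcal C(J_s)|_Q$. The tiles cover all but $o(|Q|)$ times. So (9) gives
$$\operatorname{def}(Y,\mathcal W_t)=o(|Q|),\qquad\mathcal W_t\subset\mathcal C+K^{J_s}.$$
Using (18), (19) and $M\beta\le\alpha$, we obtain
$$\mathbb E\operatorname{def}(Y,V(Q))\le\sum_{a=1}^M\mathbb E\operatorname{def}(Y,W_{t_a}(Q))+\mathbb E\operatorname{def}(Z(Q),V(Q))\le(3\alpha+o(1))|Q|,\tag{20}$$
$$\mathbb E\operatorname{def}(V(Q),\mathcal W_{t_1})\le\mathbb E\operatorname{def}(V(Q),Z(Q))+\mathbb E\operatorname{def}(W_{t_1}(Q),\mathcal W_{t_1})\le(3\alpha+o(1))|Q|.\tag{21}$$

Let $H$ be a check matrix of $V$ over $\mathbb K[\Lambda]$. There is a fixed set of $o(|Q|)$ times in $Q$ outside which $Hc$ and $H(c|_Q)$ agree on $Q$, for every pattern $c$. Since $H$ annihilates $V(Q)$,
$$\dim\big(H\mathcal C(J_s)\big)|_Q\le\operatorname{def}(Y,V(Q))+o(|Q|).$$
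Lemma 1 and (20) now give
$$\overline{\operatorname{def}}(\mathcal C(J_s),V)=\overline{\dim}\,H\mathcal C(J_s)\le3\alpha+o(1).$$

Finally, $V(Q)\cap\mathcal W_{t_1}$ is supported in $Q$ and lies in $V\cap(\mathcal C+K^{J_s})$. By Lemma 1(i), (18) and (21),
$$\overline{\dim}\big(V\cap(\mathcal C+K^{J_s})\big)\ge\dim_{\mathbb F}V-3\alpha-o(1).$$
Fixing $Q$ large enough completes the proof. ∎

### 4.3 Reconstructability conditions

A subspace $V$ receives $\nu_V(\pi)$ dimensions of jumps per step. The plant transmits at most $\dim GV$ of them. The following theorem shows that the overload of one sparse subspace accounts for nearly all lost dimensions.

**Theorem 1.** For every $q\ge1$ and $\delta>0$ there is an integer $D=D(q,\delta)$ with the following property. For every field $K$, every matrix $G$ over $K(z)$ with $q$ columns, and every $\pi\in[0,1]^q$,
$$0\le\nu_{\ker G}(\pi)-\sup_{V\ D\text{-sparse}}\big[\nu_V(\pi)-\dim GV\big]\le\delta.\tag{22}$$

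**Proof.** Clear the denominators of $G$, and put $\mathcal C=\ker G$. For every $V$, Lemma 1 gives
$$\nu_{\mathcal C}\ge\overline{\dim}(V(J)\cap\mathcal C)\ge\nu_V-\dim GV .$$
This is the first inequality.

Suppose the second inequality fails for every $D$. For each $m$, choose a counterexample with $D=m$. Choose $0<\alpha<1$ with $5(q+1)\alpha\le\delta$.

Start with $V=\mathbb K(\Gamma)^q$. Apply Lemma 4 to the sequence $\mathcal C\cap V$, obtaining a subspace $V'$. If $V\not\subset V'$, replace $V$ by $V\cap V'$ and repeat. Each replacement lowers $\dim V$. By the first bound in (17), it lowers $\nu_{\mathcal C\cap V}$ by at most $5\alpha$.

After at most $q$ replacements we have $V\subset V'$. Put $\mathcal C'=\mathcal C\cap V$. Then, for almost all $m$,
$$\nu_{\mathcal C}\le\nu_{\mathcal C'}+5q\alpha,\qquad\overline{\operatorname{def}}(V,\mathcal C'+K^J)\le5\alpha .$$
Because $\mathcal C'\subset V$, we have $V\cap(\mathcal C'+K^J)=\mathcal C'+V(J)$. Lemma 1 therefore gives
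$$\begin{aligned}\nu_{\mathcal C'}&=\dim\mathcal C'+\nu_V-\overline{\dim}(\mathcal C'+V(J))\\&\le\dim\mathcal C'+\nu_V-\dim V+5\alpha\\&=\nu_V-\dim GV+5\alpha .\end{aligned}$$
Thus $\nu_{\mathcal C}\le\nu_V-\dim GV+\delta$ for almost all $m$. The subspaces $V_m$ are $D$-sparse for one fixed $D$, so they are $m$-sparse for almost all $m$. This contradicts the choice of the counterexamples. ∎

**Theorem 2.** Consider a sequence of plants (1) under Assumption 1, with transfer matrices $G_m$ and a fixed number $q$ of channels. Their orders and numbers of sensors are arbitrary. For $\pi\in(0,1]^q$, the following are equivalent.

(a) $\mathcal L_m(\pi')\to0$ whenever $0\le\pi_i'<\pi_i$ for all $i$.

(b) For every fixed $D$,
$$\sup_{V\ D\text{-sparse}}\big[\nu_V(\pi)-\dim G_mV\big]\longrightarrow0 .$$

Here the limits are ordinary limits as $m\to\infty$.

**Proof.** The supremum is nonnegative, because $V=0$ is allowed. By Theorem 1, (b) is equivalent to $\nu_{\mathcal C_m}(\pi)\to0$. This implies (a) by (8) and monotonicity. Conversely, (a) and (7) give $\nu_{\mathcal C_m}(\pi')\to0$. Let $\pi'$ approach $\pi$ and use the Lipschitz bound in Lemma 1(iii). ∎

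Call a plant **$D$-regular** if $\dim GV=\min(p,\dim V)$ for every $D$-sparse $V$. A plant with one sensor is $D$-regular exactly when $d(G)>D$.

**Theorem 3.** For every $q\ge1$ and $\varepsilon,\delta\in(0,1)$ there are constants $D$ and $C$ such that the following holds for every $D$-regular plant (1) under Assumption 1.

(i) If $|\pi|\le p-\varepsilon$ and all $\pi_i\le1-\varepsilon$, then observer (6) attains loss at most $\delta$ with delay at most $Cnp$.

(ii) If $|\pi|\ge p+\varepsilon$, then every observer has loss at least $|\pi|-\delta$.

In particular, both statements hold with $p=1$ for every single-sensor plant with $d(G)>D$.

**Proof.** Put $e=\varepsilon/(2q)$ and $\delta_0=\delta e^2/2$, and take $D=D(q,\delta_0)$. Recall that $\nu_V\le\min(|\pi|,\dim V)$. Theorem 1 and regularity give, for every vector $\pi$,
$$(|\pi|-p)_+\le\nu_{\mathcal C}(\pi)\le(|\pi|-p)_++\delta_0.\tag{23}$$

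In case (i), $\nu_{\mathcal C}(\pi+2e)\le\delta_0$. Taking $T=\lceil2np/\delta_0\rceil$ in (8) proves the claim.

In case (ii), pass from the jump set for $(1-e)\pi$ to the jump set $J$ for $\pi$ by adding one site at a time within a finite window. A site in channel $i$ is added with probability $e\pi_i$. It can add a blind dimension only if it is spanned by $J$, and this event is independent of its own label. Lemma 1(i) therefore gives
$$\nu_{\mathcal C}(\pi)-\nu_{\mathcal C}((1-e)\pi)\le e\sum_i\pi_ih_i(\pi).$$
Since $(1-e)|\pi|\ge p$, the left side is at least $e|\pi|-\delta_0$ by (23). Now apply (7). ∎

**Remark 3.** The hypothesis on $d(G)$ cannot be dropped. If $d(G)$ is finite, each translate of a lightest blind pattern is supported in $J$ with probability at least $(\min_i\pi_i)^{d(G)}$. By (7), this is also a lower bound on $\mathcal L(\pi)$. Thus, for single-sensor plants with $q$ fixed, all $\pi_i>0$ and $|\pi|<1$,
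$$\mathcal L_m(\pi)\to0\quad\Longleftrightarrow\quad d(G_m)\to\infty .$$
If the loss vanishes at one such vector $\pi$, however small, it vanishes throughout $|\pi|<1$.

**Remark 4.** Let $K$ be finite and let $G$ be a nonzero row. Then $\ker G$ is a time-invariant convolutional code of rate $1-1/q$ and free distance $d(G)$, and every noncatastrophic code with these parameters arises in this way. (A catastrophic code is understood through its noncatastrophic closure.) Terminate the code at any length, and erase symbols independently with probability $a<1/q$. Choose $e>0$ with $a+e\le1/q$.

An erased symbol is unrecoverable exactly when it is spanned, in the terminated code, by the other erasures. The counting in Lemma 2 bounds the expected number of such symbols per step by $\nu_{\ker G}(a+e,\dots,a+e)/e$. By Theorem 1, this tends to zero as $d(G)\to\infty$, uniformly over the code. Taking the termination lengths large enough preserves the rate, which proves contribution 4.

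## 5. Examples and Discussion

### 5.1 A cascade with one sensor

Let $G_i(z)=(z-a)^{-i\ell}$ for $i=1,\dots,q$, with real $a\ne0$. A disturbance enters this cascade every $\ell$ stages. The case $a=1$ is the integrator chain of conventional ESO design.

Let $c\ne0$ be blind, and let $i$ be its last nonzero channel. Then $(z-a)^\ell$ divides $c_i$. By the Vandermonde determinant, a nonzero real Laurent polynomial with at most $\ell$ terms cannot vanish to order $\ell$ at $a$. Hence $d(G)>\ell$. Theorem 3 applies for large $\ell$, uniformly in $a$.

### 5.2 Regular plants with several sensors

Let $G_{ji}(z)=(z-a_{ji})^{-\ell}$, with distinct nonzero real numbers $a_{ji}$. For any $D$, this plant is $D$-regular when $\ell$ is large.

To see this, let the columns of $P$ be $v=\min(p,\dim V)$ independent sparse generators of $V$. Expand the minor of $GP$ on its first $v$ rows. It is a combination, with coefficients not all zero, of at most $k_0(p,q,D)$ distinct functions of the form
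$$z^t\prod_{(j,i)\in S}(z-a_{ji})^{-\ell}.$$
It suffices to show that any $k_0$ such functions are independent.

Take a minimal dependence. Its sets $S$ are not all equal, so some pole $a$ occurs in some terms but not in all. Multiply the terms containing it by $(z-a)^\ell$. They become $k<k_0$ independent functions, regular and nonzero at $a$, with a nontrivial combination vanishing to order at least $\ell$. Their Wronskian then vanishes at $a$ to order at least $\ell-k+1$.

This Wronskian is the product of the $k$ functions and a nonzero rational function. That rational function is regular at $a$ and has numerator degree at most $pq\,k(k-1)/2$. For large $\ell$, this is a contradiction.

### 5.3 A threshold below the sensor count

Take $q=4$ and $p=2$. Let the first row of $G$ be $z^{-1}(1,1,1,1)$ and the second row the cascade of Section 5.1. Let all jump probabilities equal $b$. The 2-sparse subspace $V_0=\{c:\sum_ic_i=0\}$ has
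$$\dim GV_0=1,\qquad\nu_{V_0}=4b-1+(1-b)^4 .$$
It becomes overloaded at the root $b_*\approx0.482$ of $4b+(1-b)^4=2$.

No sparse subspace is overloaded earlier. Fix $D$ and take $\ell\ge2D^2$. A nonzero $D$-sparse subspace of $V_0$ has $\dim GV=1$ and load at most $\nu_{V_0}$. A one-dimensional $D$-sparse subspace has $\dim GV=1$ and load at most one. Any other nonzero $D$-sparse subspace meets $V_0$ in a nonzero pattern with at most $2D^2$ entries, obtained by eliminating between two generators. Such a subspace has $\dim GV=2$, which exceeds $4b_*$.

By Theorem 2, the loss tends to zero as $\ell\to\infty$ when $b<b_*$. By (7) and (22), it stays bounded away from zero when $b>b_*$. Counting sensors alone would predict the threshold $1/2$.

## 6. Conclusion and Future Work

### 6.1 Conclusion

For independent random jumps, reconstructability is governed by the jump rate and by the rank of the plant on sparse subspaces. Theorem 1 makes this precise uniformly over all linear time-invariant plants with a given number of channels. With one sensor, the absence of blind patterns with few jumps is enough to reach the limit of one jump per step.

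The recovered quantities are the times, channels and sizes of the jumps. When $q>p$ and the initial state is unknown, some constant offsets of $f$ remain invisible, and errors in missed jumps accumulate if $\hat w$ is summed. If the disturbance is itself intermittent, all results apply with $w=f$ and with the factor $z-1$ removed from the observer.

### 6.2 Future Work

Three quantitative questions remain open. The first is the growth of $D(q,\delta)$, which the compactness argument does not provide. The second is whether a polynomial-time observer can reach the threshold attained by the combinatorial search (6). The third is how the noise constants in Remark 1 grow as the threshold is approached.
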